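\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\op}{\mathsf{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{From Centralized to Distributed Lower Bounds\\ in Every Statistical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ sensors holds one independent sample from an unknown distribution and writes $k$ bits on a public blackboard, with arbitrary interaction. We show that the centralized learning curve of the model alone gives a lower bound on the risk of every such protocol. For an arbitrary family of distributions, with no regularity condition, the distributed minimax Kullback--Leibler risk is at least $\sup_m\{r(2m)-n(2^k-1)/m^2\}$, where $r(m)$ is the centralized risk with $m$ samples. Similar bounds hold for the Hellinger and total variation distances and for the excess risk of any bounded loss. Thus, at accuracy $\varepsilon$, the messages are worth at most $O(\sqrt{n2^k}/\varepsilon)$ uncompressed samples. The factor $2^k$ can be replaced by the number of samples needed to estimate the probability of an event of mass $2^{-k}$, without bias and with constant relative error. This number is $O(k)$ for every Gaussian location family and $O(k^2)$ for every family of Gaussian distributions.

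We deduce a communication-constrained form of the metric entropy equation of Le Cam, Yang and Barron, with an exponential strong converse, and give matching protocols for broad classes of models. The proofs use neither score functions nor hypercubes of parameters. They show that a small pool of samples, reused by all sensors, simulates any protocol at a controlled cost in likelihood.
\end{abstract}

\tableofcontents

\section{Introduction}
In many applications the data are held by devices that can report only a few bits each, and one would like to know how much accuracy is lost as a result. Without this constraint there is a general theory: the minimax rate of a model can be read off from its metric entropy \cite{YB}. With the constraint, sharp lower bounds have mostly been obtained one model at a time, under conditions on the likelihood. This paper gives a lower bound that holds for all models.

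Let $(P_\theta)_{\theta\in\Theta}$ be a family of distributions on a standard Borel space $\X$, and let sensor $i$ observe $X_i$, where
\[
X_1,\dots,X_n\overset{\rm i.i.d.}{\sim}P_\theta .
\]
In a \emph{blackboard protocol}, bits are written one at a time and are seen by everyone. The contents of the board determine who writes next, and each sensor writes at most $k$ bits in total. Public and private coins are allowed. An action $\widehat a$ is computed from the transcript $Y$. For a loss $L$, the distributed minimax risk is
\[
R^\star(n,k)=\inf_{\text{protocol},\,\widehat a}\ \sup_{\theta\in\Theta}\E_\theta L(\theta,\widehat a(Y)).
\]

Han, \"Ozg\"ur and Weissman \cite{HOW} studied regular models containing a $d$-dimensional cube of parameters. They proved that the constraint divides the sample size by a factor of order at least $d/2^k$, and at least $d/k$ if the score is sub-Gaussian. Their work leaves two questions. Is this penalty a feature of smooth parametric models, or does every model pay it? And what governs the dependence on $k$ when there is no score function to examine?

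Our contributions are the following.
\begin{enumerate}
\item Every model pays the penalty. If $r(m)$ is the centralized risk with $m$ samples, then the effective dimension $m\,r(m)$ takes the place of $d$. Any centralized lower bound for learning a distribution, or for minimizing a bounded loss, can be substituted into our inequality to give a lower bound for blackboard protocols.
\item The value of $k$ bits is bounded by a centralized quantity, the sample complexity of estimating events of probability $2^{-k}$. This gives exponential, linear and quadratic dependence on $k$, in each case for arbitrary parameter sets.
\item If $D(\varepsilon)$ denotes the metric entropy, the classical equation $n\varepsilon^2\asymp D(\varepsilon)$ for the critical radius becomes $n2^k\varepsilon^2\asymp D(\varepsilon)^2$. Below this threshold the probability of success is exponentially small. In the Gaussian and bounded density models, our bounds give the exact rate whenever projection or histogram estimators, respectively, are centrally rate-optimal.
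\end{enumerate}

\subsection{Related Work}
Lower bounds based on strong data processing inequalities were developed in \cite{ZDJW,BGMNW,DR}. The geometric method of \cite{HOW} and the framework of Acharya, Canonne, Sun and Tyagi \cite{ACST23} treat more general models. They require a cube of hypotheses whose likelihood ratios are exactly or approximately orthogonal. Barnes, Han and \"Ozg\"ur \cite{BHO} bound the Fisher information of the transcript. They obtain the factors $2^k$, $k^2$ and $k$ for scores of finite variance, sub-exponential scores and sub-Gaussian scores, and then apply the van Trees inequality, which needs a smooth model and a smooth prior. For log-concave priors, Fisher information also controls mutual information \cite{ALPC}. Nonparametric rates are known for particular smoothness classes \cite{HMOW,ZL,SvZ,CW}. Sparse and tensor models, where the penalty can be larger than ours, are studied in \cite{BGMNW,ACST22,DH}.

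For arbitrary models, there are characterizations up to polynomial factors through statistical queries \cite{SVW,Feldman}. There are also bounds for query-based and locally private learning through the decision-estimation coefficient \cite{CR}. These require computing a new complexity measure for the model. We do not know of an earlier result that derives the dimension penalty from the centralized risk, or from the metric entropy, of an arbitrary model.

Several ideas in our proofs come from elsewhere. The closest is Blanc's theorem on adaptive data analysis \cite{Blanc}: few-bit queries to random subsamples of a data set reveal little information about that data set. A term of the form $n2^k/m$ appears there too, and a square-root saving in samples for statistical queries appears in \cite{BNSSSU}. Those results control the bias of the answers. We instead lower bound the likelihood of each transcript, so our argument applies to protocols that tolerate no bias. Reverse hypercontractivity was introduced as a tool for converse theorems by Liu, van Handel and Verd\'u \cite{LHV}, and applied to relay channels by Liu and \"Ozg\"ur \cite{LO}. Our averaging over the number of revealed samples is the pinning argument of \cite{Montanari,RT}. The quadratic bound for Gaussian families is related to the subspace sampling theorem of Klartag and Regev \cite{KR}.

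\subsection{Notation}
We write $K=2^k$, and logarithms are natural. The Kullback--Leibler (KL) divergence is $\KL$, the total variation distance is $\mathsf{TV}$, and the squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Both $\mathsf{TV}^2$ and $h^2$ are at most $\KL/2$. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. Throughout, $Z_1,Z_2,\dots$ are further i.i.d.\ samples from $P_\theta$, independent of the protocol given $\theta$, and $Z^m=(Z_1,\dots,Z_m)$. All priors have finite support. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors.

\subsection{Organization}
Section \ref{sec:main} states the results and some applications. Section \ref{sec:rep} simulates a blackboard protocol from a pool of samples and reduces the lower bounds to an inequality for a single set. Section \ref{sec:geo} gives three such inequalities and proves the lower bounds. Section \ref{sec:disc} discusses privacy and the limits of the method. The remaining proofs are in the appendices.

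\section{Main Results}\label{sec:main}
\subsection{Assumptions}
Our first theorem makes no assumption on the model. We consider the following losses.
\begin{itemize}
\item[(L1)] $L=\KL(P_\theta\|\widehat P)$. Set $c_L=1$.
\item[(L2)] $L=\|p_\theta-\widehat p\|_{L^2(\mu)}^2/(2M)$, when the densities $p_\theta=dP_\theta/d\mu$ are bounded by $M$. Set $c_L=1$.
\item[(L3)] $L=h^2(P_\theta,\widehat P)$ or $L=\mathsf{TV}^2(P_\theta,\widehat P)$. Set $c_L=8$.
\item[(L4)] $L(\theta,a)=\E_\theta\ell(a,X)-\inf_{a'}\E_\theta\ell(a',X)$, for any function $\ell$ with values in $[0,1]$.
\end{itemize}
Estimates of a distribution need not belong to the model. The \emph{centralized learning curve} is
\[
r(m)=\sup_{\pi}r_\pi(m),\qquad r_\pi(m)=\inf_{\widehat a}\ \E_{\theta\sim\pi}\E_\theta L(\theta,\widehat a(Z^m)).
\]
This is the centralized minimax risk whenever the minimax theorem applies. In every case, a lower bound proved by the methods of Le Cam, Fano or Assouad is a lower bound on $r(m)$.

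The dependence on $k$ can be refined through the following quantity.

\begin{definition}\label{def:v}
The \emph{resampling number} $v(k)$ is the least $v$ for which there is a Markov kernel $z\mapsto Q_z$ from $\X^v$ to $\X$ such that, for all $\theta\in\Theta$ and all measurable $A\subseteq\X$,
\begin{equation}\label{eq:v}
\E_\theta Q_{Z^v}(A)=P_\theta(A),\qquad
\Var_\theta Q_{Z^v}(A)\le P_\theta(A)^2+2^{-k}P_\theta(A).
\end{equation}
\end{definition}

In words, $v(k)$ samples give an unbiased estimate of the distribution that has constant relative error on each event of probability at least $2^{-k}$. Passing to a submodel cannot increase $v(k)$, so it suffices to bound it for a few large families.

\begin{proposition}\label{prop:v}
The following bounds hold in every dimension.
\begin{enumerate}
\item[(a)] For every model, $v(k)\le 2^k$.
\item[(b)] For Gaussian distributions with a common covariance matrix, $v(k)\le4k$.
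\item[(c)] For product distributions on finite alphabets in which every symbol has probability at least $\beta$, we have $v(k)\le\lceil4k/\beta\rceil$.
\item[(d)] For Gaussian distributions with arbitrary means and covariance matrices, $v(k)\le256k^2$.
\end{enumerate}
\end{proposition}

\subsection{Main Theorems}
\begin{theorem}[General lower bound]\label{thm:general}
Let $\Gamma=n(2^k-1)$. For every model and every integer $m\ge1$,
\begin{align}
c_L\,R^\star(n,k)&\ge r(2m)-\frac{\Gamma}{m^2}&&\text{under (L1), (L2) and (L3)},\label{eq:main1}\\
R^\star(n,k)&\ge r(2m)-\frac{\sqrt\Gamma}{m}&&\text{under (L4)}.\label{eq:main2}
\end{align}
\end{theorem}

Suppose a protocol has risk at most $r(2m)/(2c_L)$. Then \eqref{eq:main1} forces $n2^k\ge m^2r(2m)/2$. The number of sensors must therefore exceed the centralized sample size by a factor of order $m\,r(2m)/2^k$. When $r(m)\asymp d/m$, this is the factor $d/2^k$ of \cite{HOW}. In the other direction, if a protocol learns a class to root mean square error $\varepsilon$ in total variation, then $r(2\lceil\sqrt\Gamma/\varepsilon\rceil)\le(3\varepsilon)^2$.

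The next theorem replaces $2^k$ by the resampling number.

\begin{theorem}[Lower bound with resampling structure]\label{thm:v}
For every model, \eqref{eq:main1} and \eqref{eq:main2} hold with $\Gamma=9n\,v(k)$, for all integers $m\ge8v(k)\log(k+1)$.
\end{theorem}

In the Gaussian location model $P_\theta=\N(\theta,\sigma^2I)$, only the total communication needs to be limited. Here $\Theta$ is any subset of $\R^d$ or of the sequence space $\ell_2$. Let $R^\star(B)$ be the minimax risk over blackboard protocols with any number of sensors that write at most $B$ bits in expectation under every $\theta\in\Theta$.

\begin{theorem}[Gaussian location model]\label{thm:gauss}
For every $\Theta$, the loss $\|\widehat\theta-\theta\|_2^2$ and every integer $m\ge2$,
\[
R^\star(B)\ge r(2m)-\frac{3\sigma^2B}{m^2}.
\]
\end{theorem}

Other losses can be treated through the following bounds, which make no reference to a loss function.

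\begin{theorem}[Entropy bound and strong converse]\label{thm:entropy}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma=n(2^k-1)$, or let $\Gamma=B\log2$ in the setting of Theorem \ref{thm:gauss}. Suppose there are $e^{D(\varepsilon)}$ distributions $Q_j$ with $\min_j\KL(P_\theta\|Q_j)\le\varepsilon^2$ for all $\theta$. Then for every prior and every protocol,
\[
I(\theta;Y)\le D(\varepsilon)+2\varepsilon\sqrt\Gamma,
\qquad
I(\theta;Y)\le2\sqrt{\Gamma\,I(\theta;X_1)}.
\]
\item[(b)] Let $\theta$ be uniform on $e^D$ points, all satisfying $\int(dP_\theta/dQ)^2dQ\le e^{\varepsilon^2}$ for some distribution $Q$. Let $\Gamma$ be as in Theorem \ref{thm:general} or Theorem \ref{thm:v}, and suppose that $m=\lfloor D/(2\varepsilon^2)\rfloor$ is allowed in that theorem. If $\Gamma\varepsilon^2\le D^2/32$, then every protocol has $\PP(\widehat\theta=\theta)\le e^{-D/8}$.
\end{enumerate}
\end{theorem}

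The centralized bound of Yang and Barron \cite{YB} is $D(\varepsilon)+n\varepsilon^2$, and balancing its two terms gives $n\varepsilon^2\asymp D(\varepsilon)$. Part (a) can be used in Fano's inequality in the same way, and its terms balance at
\[
\Gamma\varepsilon^2\asymp D(\varepsilon)^2.
\]
Its second inequality shows that the information in the transcript grows at most as the square root of the number of sensors.

Our last theorem gives conditions under which the lower bounds are exact up to constants. Minima are over integers $N\ge1$.

\begin{theorem}[Matching upper bounds]\label{thm:tight}
\leavevmode
\begin{enumerate}
\item[(a)] In the Gaussian location model, let $\Theta$ be compact and contained in the ball of radius $\sigma$ about the origin. Let $\Sigma_\pi$ be the covariance of a prior $\pi$, and put $\delta_N^2=\sup_\pi(\tr\Sigma_\pi-N\|\Sigma_\pi\|_\op)$. Then for every integer $B\ge1$,
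\[
R^\star(B)\le\min_N\Big(\delta_N^2+\frac{5\sigma^2N^2}{B}\Big).
\]
If $r(m)\ge c\min_N(\delta_N^2+\sigma^2N/m)$ for all $m$, this bound is tight up to a factor depending only on $c$.
\item[(b)] For densities on $[0,1]$ under (L2), let $\delta_N$ be the largest $L^2$ distance between a density in the model and its histogram on $N$ equal bins. If $r(m)\ge c\min_N(\delta_N^2+N/m)$ for all $m$, then, with constants depending only on $c$ and $M$,
\[
R^\star(n,k)\asymp\min_N\Big(\delta_N^2+\frac Nn+\frac{N^2}{n2^k}\Big).
\]
\end{enumerate}
\end{theorem}

If $\Theta$ lies within distance $\delta$ of an $N$-dimensional subspace, then $\delta_N\le\delta$ in part (a). Hence the hypothesis of (a) holds whenever a projection estimator is centrally rate-optimal. Corollary \ref{cor:tree} shows that the upper bound is useful for nonlinear classes too.

\subsection{Applications}
Taking $m=\lceil C\Gamma^{1/(2-a)}\rceil$ for a large constant $C$ gives a rule for converting rates.

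\begin{corollary}[Polynomial rates]\label{cor:poly}
Suppose $r(m)\gtrsim m^{-a}$ for some $a\in(0,1]$. Under (L1)--(L3), $R^\star(n,k)\gtrsim(n2^k)^{-a/(2-a)}$. In the Gaussian location model with fixed $\sigma$, $R^\star(B)\gtrsim B^{-a/(2-a)}$.
\end{corollary}

For $a=2s/(2s+1)$ the new exponent is $2s/(2s+2)$, which is the exponent known for smoothness classes \cite{HMOW,ZL}. Sobolev ellipsoids realize every $a\in(0,1)$ and satisfy the hypothesis of Theorem \ref{thm:tight}(a), so the rule cannot be improved.

Kim and Samworth \cite{KS} proved by Assouad's method that, for log-concave densities on $\R^d$ under $h^2$, $r(m)\gtrsim m^{-4/5}$ if $d=1$ and $r(m)\gtrsim m^{-2/(d+1)}$ if $d\ge2$.

\begin{corollary}[Log-concave densities]
Under $h^2$, $R^\star(n,k)\gtrsim(n2^k)^{-2/3}$ for $d=1$, and $R^\star(n,k)\gtrsim(n2^k)^{-1/d}$ for $d\ge2$, with constants depending on $d$.
\end{corollary}

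For $d\ge2$ the hard instances are uniform distributions on different convex sets. They have no score function, and their likelihood ratios are not bounded below.

Next, let $G$ be a graph whose numbers of vertices and edges sum to $D$. Devroye, Mehrabian and Reddad \cite{DMR} proved by Fano's method that $r(m)\gtrsim\min(1,D/m)$ under $\mathsf{TV}^2$, both for Ising models on $G$ with external fields and for Gaussian graphical models on $G$. We take $m=\lceil C\Gamma/D\rceil$ in Theorems \ref{thm:general} and \ref{thm:v} and use Proposition \ref{prop:v}(d).

\begin{corollary}[Graphical models]
For every graph $G$, under $\mathsf{TV}^2$:
\begin{itemize}
\item Ising models have $R^\star(n,k)\gtrsim D^2/(n2^k)$ when $n2^k\ge D^2$;
\item Gaussian graphical models have $R^\star(n,k)\gtrsim D^2/(nk^2)$ when $n\ge D^2/k^2+D\log(k+1)$.
\end{itemize}
\end{corollary}

The last example shows that the theorems can be tight where no cube of parameters gives the right order. Index the coordinates by the non-root vertices of a complete binary tree of depth $D\ge8$. Let $\Theta$ consist of the indicators of root-to-leaf paths, scaled to have norm $\varepsilon\le\sigma$.

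\begin{corollary}[Tree-sparse Gaussian means]\label{cor:tree}
The least $B$ for which $R^\star(B)<\varepsilon^2/8$ is of order $\sigma^2D^2/\varepsilon^2$.
\end{corollary}

The Euclidean distance on this set is an ultrametric. A cube in $\Theta$ therefore has dimension at most $D$, and one of its edges is as long as its diameter. For this reason \cite[Theorem 2]{HOW} gives at most $B\gtrsim\sigma^2D/\varepsilon^2$ here.

\section{Representations of Blackboard Protocols by Resampling}\label{sec:rep}
\subsection{Tree representation}
We include all coins in $Y$, which can only help the estimator. The coins are independent of $\theta$ and of all samples. We may therefore prove the likelihood and information bounds below for fixed coins and then average.

A deterministic protocol is a binary tree in which each internal node names a sensor and a binary function of its sample. After padding, each sensor is named exactly $k$ times on every root-to-leaf path. For a leaf $y$, let $A_{i,y}$ be the set of samples consistent with the bits of sensor $i$ on the path to $y$. The following lemma is a version of \cite[Lemmas 1 and 2]{HOW}.

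\begin{lemma}\label{lem:tree}
The transcript has law $P_\theta(y)=\prod_{i=1}^nP_\theta(A_{i,y})$. Moreover, for every distribution $Q$ on $\X$ and every $\lambda\in[0,1]$,
\[
\sum_y\prod_{i=1}^n\Big((1-\lambda)Q(A_{i,y})+\frac\lambda K\Big)=1.
\]
\end{lemma}
\begin{proof}
The event $\{Y=y\}$ is the product of the sets $A_{i,y}$. For the second claim, let each sensor independently follow the protocol on a sample from $Q$ with probability $1-\lambda$, and otherwise write fair random bits. The summand is then the probability of reaching $y$.
\end{proof}

\subsection{Simulation from a pool of samples}
A statistician who holds $Z^m$ can form an estimate $Q_{Z^m}$ of $P_\theta$ and use it to simulate all $n$ sensors. When $m$ is small, the simulated transcript may be far from the true one in total variation. We compare their log-likelihoods instead.

\begin{lemma}\label{lem:sim}
Suppose a kernel $z\mapsto Q_z$ and a number $\lambda\in[0,1]$ satisfy
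\begin{equation}\label{eq:set}
\E_\theta\log\Big((1-\lambda)Q_{Z^m}(A)+\frac\lambda K\Big)\ge\log P_\theta(A)-\gamma
\qquad\text{for all $\theta$ and $A$.}
\end{equation}
Then for every protocol there is a kernel $q(y\mid z)$, not depending on $\theta$, such that
\begin{equation}\label{eq:minor}
\E_\theta\,q(y\mid Z^m)\ge e^{-n\gamma}P_\theta(y)\qquad\text{for all $\theta$ and $y$.}
\end{equation}
Furthermore, $I(\theta;Y\mid Z^m)\le n\gamma$ for every prior.
\end{lemma}
\begin{proof}
Let $q(y\mid z)=\prod_i((1-\lambda)Q_z(A_{i,y})+\lambda/K)$, which is a distribution by Lemma \ref{lem:tree}. Fix $\theta$ and $y$, so that the sets $A_{i,y}$ are fixed. Summing \eqref{eq:set} over $i$ gives
\begin{equation}\label{eq:logq}
\E_\theta\log q(y\mid Z^m)\ge\log P_\theta(y)-n\gamma .
\end{equation}
Jensen's inequality gives \eqref{eq:minor}. Since $Y$ and $Z^m$ are independent given $\theta$,
\[
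I(\theta;Y\mid Z^m)=\E\log\frac{P_\theta(Y)}{\PP(Y\mid Z^m)}
\le\E\log\frac{P_\theta(Y)}{q(Y\mid Z^m)}\le n\gamma .
\]
The first inequality is the nonnegativity of KL divergence. The second is \eqref{eq:logq}, applied conditionally on $(\theta,Y)$.
\end{proof}

The $n$ factors of $q$ are strongly dependent, because they use the same pool. This causes no loss, since \eqref{eq:logq} uses only linearity of expectation. For the same reason it does not matter how the sets $A_{i,y}$ were chosen during the interaction.

\subsection{Minimax lower bound}
We now convert the information bound into a risk bound.

\begin{lemma}\label{lem:risk}
Let $m\ge1$. If $I(\theta;Y\mid Z^m)\le\Gamma/m$ for every prior and every protocol, then \eqref{eq:main1} and \eqref{eq:main2} hold.
\end{lemma}
\begin{proof}
Fix a prior $\pi$, and a protocol and estimator with worst-case risk $R$. By the chain rule and data processing,
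\[
\sum_{t=m}^{2m-1}I(Z_{t+1};Y\mid Z^t)=I(Z_{m+1},\dots,Z_{2m};Y\mid Z^m)\le I(\theta;Y\mid Z^m).
\]
Hence some $t<2m$ has $I(Z_{t+1};Y\mid Z^t)\le\Delta:=\Gamma/m^2$. For the predictive distributions
\[
\overline P=\E[P_\theta\mid Z^t,Y],\qquad\widetilde P=\E[P_\theta\mid Z^t],
\]
this says that $\E\KL(\overline P\|\widetilde P)\le\Delta$. In each case we bound $r_\pi(2m)$ by the risk of a procedure that uses only $Z^t$.

Under (L1), $\overline P$ is the Bayes estimator given $(Z^t,Y)$, so its Bayes risk is at most $R$. Therefore
\[
\E\KL(P_\theta\|\widetilde P)=\E\KL(P_\theta\|\overline P)+\E\KL(\overline P\|\widetilde P)\le R+\Delta .
\]
Under (L2), $\overline P$ is again the Bayes estimator, and the same decomposition holds by orthogonality. The last term is at most $\Delta$ because $x\log(x/x')-x+x'\ge(x-x')^2/(2M)$ for $x,x'\in[0,M]$.

Under (L3), let $\rho$ be $h$ or $\mathsf{TV}$, and let $\widehat P$ be the output of the protocol. Convexity of $\rho^2(\cdot,\widehat P)$ gives $\E\rho^2(\overline P,\widehat P)\le R$. The triangle inequality along $P_\theta,\widehat P,\overline P,\widetilde P$ and Minkowski's inequality then give
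\[
\E\rho^2(P_\theta,\widetilde P)\le\big(2\sqrt R+\sqrt{\Delta/2}\big)^2\le8R+\Delta .
\]

Under (L4), draw $Y'$ from the conditional law of $Y$ given $Z^t$, and output $\widehat a(Y')$. The KL divergence between the laws of $(Z^t,Y,Z_{t+1})$ and $(Z^t,Y',Z_{t+1})$ is $I(Z_{t+1};Y\mid Z^t)$. By Pinsker's inequality,
\[
\E\,\ell(\widehat a(Y'),Z_{t+1})\le\E\,\ell(\widehat a(Y),Z_{t+1})+\sqrt{\Delta/2},
\]
so $r_\pi(2m)\le R+\sqrt\Delta$. Taking the supremum over $\pi$ completes the proof.
\end{proof}

\section{Lower Bounds via Geometric Inequalities}\label{sec:geo}
By Lemmas \ref{lem:sim} and \ref{lem:risk}, it remains to answer a question in which no protocol appears.

\begin{question}
Given $m$ samples, how small can $\gamma$ be made in \eqref{eq:set}, simultaneously for all sets $A$?
\end{question}

We will twice use the following identity for $T\sim\mathsf{Bin}(m,p)$:
\begin{equation}\label{eq:bin}
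\E\frac1{T+1}=\frac{1-(1-p)^{m+1}}{(m+1)p}\le\frac1{(m+1)p}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:general} via Geometric Inequality I}
For an arbitrary model we use Laplace's add-one estimator.

\begin{lemma}[Geometric Inequality I]\label{lem:geo1}
For every model and every $m\ge0$, \eqref{eq:set} holds with $\gamma=(K-1)/(m+1)$.
\end{lemma}
\begin{proof}
Take the empirical distribution and $\lambda=K/(m+K)$. The argument of the logarithm in \eqref{eq:set} is then $(T+1)/(m+K)$, where $T\sim\mathsf{Bin}(m,P_\theta(A))$. By Jensen's inequality and \eqref{eq:bin},
\[
\E\log\frac{(m+K)P_\theta(A)}{T+1}\le\log\frac{m+K}{m+1}\le\frac{K-1}{m+1}.\qedhere
\]
\end{proof}

By Lemma \ref{lem:sim}, every model, prior and protocol satisfy
\begin{equation}\label{eq:univ}
I(\theta;Y\mid Z^m)\le\frac{n(2^k-1)}{m+1}.
\end{equation}
Theorem \ref{thm:general} now follows from Lemma \ref{lem:risk}.

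\subsection{Proof of Theorem \ref{thm:v} via Geometric Inequality II}
Definition \ref{def:v} controls only two moments, whereas \eqref{eq:set} is sensitive to the lower tail. Averaging over independent batches closes this gap. The next lemma is proved in Appendix \ref{app:lem}.

\begin{lemma}[Geometric Inequality II]\label{lem:geo2}
Let $J\ge6\log(k+1)$ be an integer and let $m\ge Jv(k)$. Then \eqref{eq:set} holds with $\gamma=7/J$.
\end{lemma}

Given $m\ge8v(k)\log(k+1)$, take $J=\lfloor m/v(k)\rfloor$. Then $J\ge6\log(k+1)>4$, so $J\ge5m/(6v(k))$ and $\gamma\le9v(k)/m$. Lemmas \ref{lem:sim} and \ref{lem:risk} give Theorem \ref{thm:v}.

\subsection{Proof of Theorem \ref{thm:gauss} via Geometric Inequality III}
In the Gaussian location model we can take $\lambda=0$ and charge each set according to its probability.

\begin{lemma}[Geometric Inequality III]\label{lem:geo3}
Let $m\ge2$, let $\overline Z$ be the mean of $Z^m$, and let $Q_{Z^m}=\N(\overline Z,(1-1/m)\sigma^2I)$. For all $\theta$ and $A$,
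\[
\E_\theta\log Q_{Z^m}(A)\ge\frac m{m-1}\log P_\theta(A).
\]
\end{lemma}
\begin{proof}
Write $\overline Z=\theta+\sigma\rho G$, where $\rho=m^{-1/2}$ and $G$ is standard Gaussian. Then $Q_{Z^m}(A)=T_\rho f(G)$, where $T_\rho$ is the Gaussian noise operator and $f(x)=\mathbf 1_A(\theta+\sigma x)$. Now apply Borell's inequality, Lemma \ref{lem:hc}(b).
\end{proof}

The kernel $q(y\mid z)=\prod_iQ_z(A_{i,y})$ has total mass at most one, even without padding, because the product sets are disjoint. The proof of Lemma \ref{lem:sim} therefore gives
\begin{equation}\label{eq:ginfo}
I(\theta;Y\mid Z^m)\le\frac{H(Y\mid\theta)}{m-1}\le\frac{B\log2-I(\theta;Y)}{m-1}.
\end{equation}
Here entropies are conditional on the coins, and $H(Y)\le B\log2$ because the transcripts form a prefix code.

Fix a prior $\pi$ and a protocol with worst-case risk $R$. Let $V_s=\sqrt s\,\theta/\sigma+G$, with $G$ an independent standard Gaussian vector. For integer $s$, observing $V_s$ is equivalent to observing $Z^s$. We have
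\[
I(\theta;Y\mid V_s)=I(\theta;Y)+I(\theta;V_s\mid Y)-I(\theta;V_s).
\]
Applying Lemma \ref{lem:immse} to the prior and to the posteriors given $Y$ yields
\begin{align*}
I(\theta;Y\mid V_m)-I(\theta;Y\mid V_{2m})
&=\frac1{2\sigma^2}\int_m^{2m}\big[\mmse(\theta\mid V_s)-\mmse(\theta\mid V_s,Y)\big]\,ds\\
&\ge\frac m{2\sigma^2}\big(r_\pi(2m)-R\big).
\end{align*}
By \eqref{eq:ginfo}, $r_\pi(2m)-R\le2\sigma^2B\log2/(m(m-1))\le3\sigma^2B/m^2$. This proves Theorem \ref{thm:gauss}.

\subsection{Proof of Theorem \ref{thm:entropy}}
(a) Comparing the law of $Z^m$ with the uniform mixture of the $Q_j^{\otimes m}$ gives $I(\theta;Z^m)\le D(\varepsilon)+m\varepsilon^2$, as in \cite{YB}. Also, $I(\theta;Y)\le I(\theta;Z^m)+I(\theta;Y\mid Z^m)$. By \eqref{eq:univ}, for every $m\ge0$,
\begin{equation}\label{eq:yb}
I(\theta;Y)\le D(\varepsilon)+m\varepsilon^2+\frac\Gamma{m+1}.
\end{equation}
In the Gaussian case we use \eqref{eq:ginfo} with $m+1$ samples and rearrange, obtaining
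\[
I(\theta;Y)\le\frac m{m+1}I(\theta;Z^{m+1})+\frac\Gamma{m+1}.
\]
This also holds for $m=0$, and it again implies \eqref{eq:yb}. The choice $m=\lfloor\sqrt\Gamma/\varepsilon\rfloor$ gives the first claim. The second follows in the same way from $I(\theta;Z^m)\le mI(\theta;X_1)$.

(b) Consider the centralized test $\psi$ that draws $y$ from $q(\cdot\mid Z^m)$ and outputs $\widehat\theta(y)$. By the Cauchy--Schwarz inequality,
\[
\PP(\psi=\theta)\le e^{m\varepsilon^2/2}\Big(e^{-D}\sum_\theta Q^{\otimes m}(\psi=\theta)\Big)^{1/2}
\le e^{(m\varepsilon^2-D)/2}\le e^{-D/4}.
\]
By \eqref{eq:minor}, $\PP(\widehat\theta=\theta)\le e^{\Gamma/m}\PP(\psi=\theta)$. Since $m\ge1$, we have $m\ge D/(4\varepsilon^2)$, and so $\Gamma/m\le D/8$.\qed

\section{Discussions}\label{sec:disc}
\subsection{An Application to Local Privacy}
Call a randomized blackboard protocol with discrete messages \emph{$\alpha$-locally private} if, given the public coins, changing one sample changes the probability of each transcript by a factor of at most $e^\alpha$. A sensor may speak any number of times.

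\begin{proposition}\label{prop:ldp}
For $\alpha$-locally private protocols with $n$ sensors, Theorem \ref{thm:general} and Theorem \ref{thm:entropy}(b) hold with $\Gamma=n(e^{\alpha/2}-1)^2$.
\end{proposition}

In particular, the conversion $a\mapsto a/(2-a)$ of Corollary \ref{cor:poly} applies to every model under fully interactive local privacy.

\subsection{Comparison with Inequalities for the Score Function}
The geometric inequalities of \cite{HOW} bound the conditional mean of the score $S_\theta$ on a set $A$. In a regular model with Fisher information $I_\theta$, the Cram\'er--Rao inequality applied to \eqref{eq:v} gives
\[
\big\|\E_\theta[I_\theta^{-1/2}S_\theta\mid A]\big\|_2^2\le v(k)\Big(1+\frac{2^{-k}}{P_\theta(A)}\Big).
\]
The resampling number is thus a global counterpart of their local quantity.

Some global condition is needed: a sub-Gaussian score does not imply a linear bound for arbitrary parameter sets. To see this, take $e^{\Omega(N)}$ well-separated balanced sign patterns $u$ on $N$ bins. Assign the density $1+\varepsilon u$ to the parameter $\varepsilon e_u$, where the $e_u$ are orthonormal and $\varepsilon\le1/2$. Interpolating with smooth bumps of disjoint supports gives a model whose directional scores are bounded by a constant. The finite submodel has $r(m)\gtrsim\varepsilon^2$ for $m\le cN/\varepsilon^2$. Yet $\lceil\log_2N\rceil$ bits per sensor lose nothing, so $O(N/\varepsilon^2)$ sensors suffice. This rules out \eqref{eq:main1} with $\Gamma=O(nk)$.

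Our results do not contain all earlier ones. We have not bounded $v(k)$ linearly for logistic regression, where \cite{HOW} proves a linear dependence on $k$. Also, no matching upper bound can depend on $r$ alone. For sparse means, the centralized risk is logarithmic in the ambient dimension, while the communication cost is polynomial in it \cite{BGMNW,ACST22}. It remains open to determine the exact rate when the hypothesis of Theorem \ref{thm:tight}(a) fails.

\appendix
\section{Auxiliary Lemmas}
Let $G,G'$ be independent standard Gaussian vectors of any dimension, and let $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,G')$.

\begin{lemma}[Hypercontractivity]\label{lem:hc}
\leavevmode
\begin{enumerate}
\item[(a)] {\rm\cite[Chapter 11]{OD}} If $U,U'$ are standard Gaussian vectors that are jointly Gaussian with cross-covariance $\rho I$, then $\PP(U\in A,U'\in A)\le\PP(U\in A)^{2/(1+|\rho|)}$.
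\item[(b)] {\rm\cite{Borell}} For bounded $f\ge0$ and $0<\rho<1$,
\[
\E\log T_\rho f(G)\ge\frac1{1-\rho^2}\log\E\big[f(G)^{1-\rho^2}\big].
\]
\item[(c)] {\rm\cite[Chapter 10]{OD}} Let $U$ have a product law on finite alphabets in which every symbol has probability at least $\beta$. Let $U'$ independently copy each coordinate of $U$ with probability $\rho$ and otherwise redraw it. If $q>2$ and $\rho\le\beta^{1-2/q}/(q-1)$, then $\PP(U\in A,U'\in A)\le\PP(U\in A)^{2-2/q}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{GSV}]\label{lem:immse}
Let $\theta$ have finite support, let $V_s=\sqrt s\,\theta/\sigma+G$, and write $\mmse(\theta\mid V)=\E\|\theta-\E[\theta\mid V]\|_2^2$. Then $\frac d{ds}I(\theta;V_s)=\mmse(\theta\mid V_s)/(2\sigma^2)$.
\end{lemma}

\section{Proof of Lemma \ref{lem:geo2}}\label{app:lem}
Apply the kernel of Definition \ref{def:v} to $J$ disjoint batches, obtaining $Q_1,\dots,Q_J$. We use their average and $\lambda=1/(J+1)$. Fix $\theta$ and $A$ with $p=P_\theta(A)>0$, and put
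\[
W_j=\frac{Q_j(A)}p,\qquad S=\sum_{j=1}^JW_j,\qquad\eta=\frac1{Kp},\qquad s=2+\eta .
\]
The $W_j$ are independent and nonnegative, with $\E W_j=1$ and $\E W_j^2\le s$. We must show that
\[
\E\log\frac{J+1}{S+\eta}\le\frac7J .
\]

We first reduce to a binomial variable. For $u>0$, let $g$ be the quadratic polynomial that agrees with $w\mapsto e^{-uw}$ at $0$ and is tangent to it at $s$. The third derivative of $e^{-uw}$ is negative, so the interpolation remainder formula gives $e^{-uw}\le g(w)$ for $w\ge0$. By convexity, the leading coefficient of $g$ is positive. Let $W^*$ equal $s$ with probability $1/s$ and $0$ otherwise. It has mean $1$ and second moment $s$, so
\[
\E e^{-uW_j}\le\E g(W_j)\le\E g(W^*)=\E e^{-uW^*}.
\]
Thus $\E e^{-uS}\le\E e^{-usT}$ for $T\sim\mathsf{Bin}(J,1/s)$. The formula $-\log x=\int_0^\infty(e^{-ux}-e^{-u})\,du/u$ now gives
\[
\E\log\frac{J+1}{S+\eta}\le\E\log\frac{J+1}{sT+\eta}
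=\E\log\frac{J+1}{s(T+1)}+\E\log\Big(1+\frac2{sT+\eta}\Big).
\]
The first term is nonpositive by Jensen's inequality and \eqref{eq:bin}.

In the second term, the event $T\ge1$ contributes at most $\E[4/(s(T+1))]\le4/(J+1)$. The event $T=0$ contributes at most $e^{-J/s}\log(1+2/\eta)$, which we bound in two cases.
\begin{itemize}
\item If $\eta\ge1$, then $2/\eta\le6/s$, and the contribution is at most $(6/s)e^{-J/s}\le6/(eJ)$.
\item If $\eta<1$, then $s<3$ and $\log(1+2/\eta)\le\log(1+2K)\le k+1\le e^{J/6}$. The contribution is at most $e^{-J/6}\le6/(eJ)$.
\end{itemize}
The total is at most $(4+6/e)/J<7/J$.\qed

\section{Proof of Propositions}
\subsection{Proof of Proposition \ref{prop:v}}
For (a), the empirical distribution of $K$ samples is unbiased and has variance at most $P_\theta(A)/K$.

For the other parts, let $U,U'$ be conditionally independent draws from $Q_{Z^v}$. Write $p=P_\theta(A)>0$ and $\eta=1/(Kp)$. Condition \eqref{eq:v} says that $U\sim P_\theta$ and
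\begin{equation}\label{eq:pair}
p^{-2}\,\PP(U\in A,U'\in A)\le2+\eta .
\end{equation}
A bound of $p^{-1/(2k)}$ on the left side suffices, since $p^{-1/(2k)}=\sqrt2\,\eta^{1/(2k)}\le\sqrt2\max(1,\sqrt\eta)\le2+\eta$.

\medskip\noindent\textbf{Gaussian location models.}
Let $\Sigma$ be the common covariance. Take $v=4k$ and $Q_{Z^v}=\N(\overline Z,(1-1/v)\Sigma)$. Then $U,U'\sim P_\theta$ have cross-covariance $\Sigma/v$. Lemma \ref{lem:hc}(a) bounds the left side of \eqref{eq:pair} by $p^{-2/(v+1)}\le p^{-1/(2k)}$.

\medskip\noindent\textbf{Product models.}
Take $v=\lceil4k/\beta\rceil$, and let $Q_{Z^v}$ be the product of the empirical marginals. Then $(U,U')$ is the pair in Lemma \ref{lem:hc}(c) with $\rho=1/v$. That lemma applies with $q=4k$ and gives the bound $p^{-1/(2k)}$.

\medskip\noindent\textbf{Arbitrary Gaussian models.}
Take $b=128k^2$ and $v=2b$. With independent uniform signs $\tau_1,\dots,\tau_b$, let $Q_{Z^v}$ be the conditional law of
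\[
U=\overline Z+\sqrt{\frac{1-1/v}{v}}\ \sum_{j=1}^b\tau_j(Z_{2j-1}-Z_{2j}).
\]
The coefficients of the samples sum to one, and so do their squares. Hence $U\sim P_\theta$ for every choice of signs, whatever the mean and the covariance $\Sigma$. Given the two sign vectors, $U$ and $U'$ are jointly Gaussian with cross-covariance $\rho\Sigma$, where
\[
\rho=\frac1v+\Big(1-\frac1v\Big)\xi,\qquad\xi=\frac1b\sum_{j=1}^b\tau_j\tau_j' .
\]
Put $t=\log(1/p)$. By Lemma \ref{lem:hc}(a), the left side of \eqref{eq:pair} is at most
\[
F=\E\exp\Big(\frac{2t|\rho|}{1+|\rho|}\Big).
\]

Suppose first that $t\le2\log(2K)$, so that $t\le3k$. We have $6k|\xi|\le b\xi^2/4+36k^2/b$. Also $\E e^{b\xi^2/4}\le\sqrt2$, because $\sqrt b\,\xi$ is sub-Gaussian with variance proxy one. Therefore
\[
F\le\E e^{6k|\rho|}\le\sqrt2\,\exp\Big(\frac{3k+36k^2}b\Big)\le\sqrt2\,e^{39/128}<2 .
\]

Now suppose that $t>2\log(2K)$. The event $|\rho|\le1/3$ contributes at most $e^{t/2}\le e^t/(2K)$ to $F$. Its complement has probability at most $\PP(|\xi|>1/4)\le2e^{-4k^2}\le1/(2K)$, and the integrand never exceeds $e^t$. Hence $F\le e^t/K=\eta$.\qed

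\subsection{Proof of Proposition \ref{prop:ldp}}
Here we fix only the public coins. The probability of a transcript given the samples factors as $\prod_if_{i,y}(x_i)$. Let
\[
q(y\mid z)=\prod_{i=1}^n\frac1m\sum_{j=1}^mf_{i,y}(z_j),
\]
which is the law of the transcript when each sensor draws its input uniformly from the pool. Fix $\theta$, $i$, and $y$ with $P_\theta(y)>0$. By privacy, the variables $W_j=f_{i,y}(Z_j)/\E_\theta f_{i,y}(X)$ lie in an interval $[a,ae^\alpha]$ with $a>0$. They have mean one, so
\[
\Var W_j\le(1-a)(ae^\alpha-1)\le a(e^{\alpha/2}-1)^2 .
\]
Let $\overline W$ be their average. The identity $1/w=2-w+(w-1)^2/w$ gives
\[
-\E\log\overline W\le\log\E\frac1{\overline W}\le\frac{\Var\overline W}a\le\frac{(e^{\alpha/2}-1)^2}m .
\]
Summing over $i$ proves \eqref{eq:logq} with $n\gamma=\Gamma/m$. The proofs of Theorem \ref{thm:general} and Theorem \ref{thm:entropy}(b) use no other property of the protocol.\qed

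\section{Proof of Theorem \ref{thm:tight} and Corollary \ref{cor:tree}}
\noindent\textbf{Upper bound in (a).}
By scaling, assume $\sigma=1$. Fix a prior and an integer $N$. We use $B$ sensors with one bit each. After $t$ bits, let $\Sigma_t$ be the posterior covariance and let $w$ be a top unit eigenvector of it. The next sensor sends $Y_{t+1}=\mathbf 1\{\langle w,X_{t+1}\rangle>0\}$.

Given $\theta$, the mean of this bit is the standard normal distribution function at $\langle w,\theta\rangle\in[-1,1]$. On this interval its slope is at least $c_1=(2\pi e)^{-1/2}$. Hence, under the posterior, $\Cov(Y_{t+1},\langle w,\theta\rangle)\ge c_1\|\Sigma_t\|_\op$. The bit has variance at most $1/4$, so it reduces the expected posterior variance by at least $4c_1^2\|\Sigma_t\|_\op^2\ge\|\Sigma_t\|_\op^2/5$.

By definition, $\|\Sigma_t\|_\op\ge(\tr\Sigma_t-\delta_N^2)_+/N$. Put $e_t=\E\tr\Sigma_t-\delta_N^2$. Jensen's inequality gives
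\[
e_{t+1}\le e_t-\frac{(e_t)_+^2}{5N^2}.
\]
As long as $e_{t+1}>0$, this implies $1/e_{t+1}\ge1/e_t+1/(5N^2)$. Thus the posterior mean has Bayes risk at most $\delta_N^2+5N^2/B$.

If $\Theta$ is finite, the risk vectors of public-coin protocols form a convex set, so the minimax theorem turns this into a worst-case bound. For compact $\Theta$, apply the finite case to a net and let its mesh tend to zero. This is valid because the estimates lie in the unit ball and $\theta\mapsto P_\theta^{\otimes B}$ is uniformly continuous in total variation.

\medskip\noindent\textbf{Upper bound in (b).}
We use standard random hashing; the resulting rate for discrete distributions is that of \cite{HMOW}. Let $p_j$ be the mass of bin $j$. Sensor $i$ applies a public uniformly random map $g_i:[N]\to[K]$ to the index of its bin and sends the result $Y_i$. The indicator of $g_i(j)=Y_i$ has mean $1/K+(1-1/K)p_j$. This gives an unbiased estimate of $p_j$ with variance at most $4(p_j+1/K)/n$. The resulting histogram has expected squared $L^2$ error at most $\delta_N^2+4N/n+4N^2/(nK)$.

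\medskip\noindent\textbf{Lower bounds.}
Let $\Gamma=B$ in (a), with $\sigma=1$, and let $\Gamma=n(K-1)$ in (b). In both cases $R^\star\ge r(2m)-3\Gamma/m^2$ for $m\ge2$. Put
\[
\zeta=\min_N\Big(\delta_N^2+\frac{N^2}\Gamma\Big),\qquad N_0=\sqrt{\zeta\Gamma},\qquad m_0=\sqrt{\Gamma/\zeta}.
\]
If $N\le N_0/2$, then $\delta_N^2\ge3\zeta/4$. The hypothesis on $r$ therefore gives
\[
r(2m)\ge c\min\Big(\frac{3\zeta}4,\frac{N_0}{4m}\Big).
\]
We have $\Gamma\ge1$ and $\zeta\le\delta_1^2+1$, where $\delta_1^2\le1$ in (a) and $\delta_1^2\le M$ in (b). So $m_0$ is bounded below, and we can choose a constant $C\ge\max(1,48/c)$ with $Cm_0\ge2$. For $m=\lceil Cm_0\rceil\le2Cm_0$,
\[
R^\star\ge\frac{c\zeta}{8C}-\frac{3\zeta}{C^2}\ge\frac{c\zeta}{16C}.
\]
This proves (a). In (b) we also have $R^\star\ge r(n)\ge c\min_N(\delta_N^2+N/n)$. Evaluating the upper bound at the smaller of the two minimizers shows that it is at most a constant times the sum of the two lower bounds.\qed

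\medskip\noindent\textbf{Proof of Corollary \ref{cor:tree}.}
Choose one path through each vertex at depth $\lceil D/2\rceil$. These $2^{\lceil D/2\rceil}$ parameters are at distance at least $\varepsilon$ from one another. Under the uniform prior on them, $I(\theta;X_1)\le\varepsilon^2/(2\sigma^2)$. Theorem \ref{thm:entropy}(a) gives $I(\theta;Y)\le(\varepsilon/\sigma)\sqrt{2B\log2}$. If $B\le c\sigma^2D^2/\varepsilon^2$ for a small constant $c$, Fano's inequality gives error probability at least $1/2$, and hence risk at least $\varepsilon^2/8$.

For the upper bound, fix a prior $\pi$ and put $a^2=\varepsilon^2/D$. A vertex whose subtree has prior mass $p$ indexes a coordinate of variance $a^2p(1-p)$. There are two cases.
\begin{itemize}
\item If no leaf has mass above $1/2$, repeatedly descending to the heavier child reaches a vertex with $p\in(1/4,1/2]$. Then $\|\Sigma_\pi\|_\op\ge3a^2/16$, while $\tr\Sigma_\pi\le a^2D$.
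\item If some leaf has mass $1-p>1/2$, then $\|\Sigma_\pi\|_\op\ge a^2p/2$, while $\tr\Sigma_\pi\le2a^2Dp$.
\end{itemize}
Thus $\delta_{6D}=0$, and Theorem \ref{thm:tight}(a) gives $R^\star(B)\le180\sigma^2D^2/B$.\qed

\end{document}
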